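# The best worst-case accuracy of temporal difference approximation for discrete Markov decision models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the choice of basis can improve the uniform error bound for the statistical least square temporal difference method (SLSTD) of Imaizumi (2015). The states form a fine grid in $p$ dimensions and are sampled with a density bounded above and below. The value function has $m$ bounded derivatives. The basis has $k$ functions, spans the constants, and is chosen without knowledge of the rewards and transitions.

Let $H=1/(1-\beta)$, where $\beta$ is the discount factor. For $k\ge H^p$, the smallest worst-case sup-norm error of the population SLSTD is of order $H^mk^{-m/p}$. For smaller $k$, no such basis beats piecewise constant functions by more than a constant factor. An explicit basis attains the bound with data on about $k\log k$ agents. As $k\to\infty$, the lower bound holds even under sampling from the stationary distribution.

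## 1 Introduction

A discrete Markov decision model (DMD) describes agents who repeatedly choose among finitely many actions (Rust, 1987). Its likelihood depends on a value function, which solves a Bellman equation with one unknown per state. When there are many state variables, the value function has to be approximated.

The SLSTD of Imaizumi (2015) expands the value function in $k$ basis functions and fits the coefficients by temporal difference updates at the $N$ observed states. Lemma 1 of that paper states the sup-norm rate

$$
O_P\left(\frac{\log N}{\sqrt N}+\frac{k}{\sqrt N}+k^{1/2-m/p}\right).\tag{1}
$$

Splines approximate the value function with error $k^{-m/p}$. In regression, the extra factor $k^{1/2}$ disappears for a good basis (Huang, 2003; Belloni et al., 2015; Chen and Christensen, 2015). One may therefore hope that a good basis makes the SLSTD as accurate as direct approximation, up to the usual factor $H=1/(1-\beta)$.

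The purpose of this paper is to find what the best basis achieves. We consider bases that span the constants and do not depend on the rewards or transitions. We assume that the sampling density is bounded above and below. There are three results.

First, we construct a basis, tuned to $\beta$, for which the SLSTD converges for every parameter value and from every initial point. For $k\ge H^p$ its error is $O(H^mk^{-m/p})$. Thus the factor $k^{1/2}$ and the first two terms of (1) can all be removed.

Second, no basis does better in the worst case over transitions. Reaching a small error $\varepsilon$ takes on the order of

$$H^p\,\varepsilon^{-p/m}$$

basis functions. Smoothness lowers the exponent of $1/\varepsilon$, but it does not lower the exponent of $H$.

Third, as $k\to\infty$, the same lower bound holds when the sampling distribution is stationary. This is the case in which temporal difference methods are known to be stable in mean square.

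Section 2 gives the model and earlier work. Section 3 constructs the basis. Section 4 states the results, and Section 5 concludes. The proofs are in the Appendix.

## 2 Model and existing methods

### 2.1 Model

The state space is $\mathcal S=\{0,1/L,\dots,(L-1)/L\}^p$. The action set is finite and $0<\beta<1$. For a parameter $\theta$, the Bellman operator is

$$
(\mathcal Tf)(s)=E_\epsilon\max_a\Big\{u(s,a,\epsilon;\theta)+\beta\sum_{s'}p(s'|s,a)f(s')\Big\}.
$$

The rewards are integrable in the shock $\epsilon$. The operator is a $\beta$-contraction in sup-norm, and its fixed point is the value function $V^*$.

We observe $n$ independent agents for $T$ periods, and $N=nT$. The expected empirical distribution of each agent's states is $\mu$, and the pooled empirical distribution is $\mu_N$. We write $\nu[f]$ for the mean of $f$ under a distribution $\nu$. Norms $\|\cdot\|_q$ and inner products are taken under $\mu$.

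Given basis functions $\phi=(\phi_j)$ with span $X$, put $f_w=\phi^\top w$. The SLSTD cycles through the observed states with the update

$$
w\leftarrow w+\eta_t\,\phi(s_t)\{\mathcal Tf_w(s_t)-f_w(s_t)\},\qquad \eta_t=\frac{c_1}{t+c_2},\tag{2}
$$

where $c_1,c_2>0$. It seeks a root $f\in X$ of

$$
\nu[\phi\,(\mathcal Tf-f)]=0\tag{3}
$$

with $\nu=\mu_N$. For $\nu=\mu$ we call (3) the *population equation*. It reads $f=\Pi\mathcal Tf$, where $\Pi$ is the orthogonal projection onto $X$.

**Remark.** Our lower bounds use only simple models. Take a function $V$ and a transition matrix $P$. Let both actions $a\in\{0,1\}$ have transition matrix $P$, and set

$$
u(s,a,\epsilon;\theta)=V(s)-\beta PV(s)+\theta a+\epsilon_a-E\max\{\epsilon_0,\theta+\epsilon_1\},
$$

with logit shocks. Then $\mathcal Tf=V+\beta P(f-V)$ and $V^*=V$. We call this an *exogenous model*. In terms of the error $e=f-V$, its population equation is

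$$
e=r+\beta\Pi Pe,\qquad r=\Pi V-V.\tag{4}
$$

The model is *stationary* if $\mu P=\mu$. In that case $\|\beta\Pi P\|_{2\to2}\le\beta$, so the root is unique.

### 2.2 The choice of basis and existing methods

Under stationary sampling, temporal difference evaluation of a fixed policy is nearly optimal in $L^2(\mu)$ for every basis (Tsitsiklis and Van Roy, 1997). Without stationarity it can diverge (Baird, 1995). State aggregation, meaning a piecewise constant basis, is always stable because its projection does not expand the sup-norm (Gordon, 1995; Tsitsiklis and Van Roy, 1996). Its error is $O(Hk^{-1/p})$, which makes no use of higher derivatives.

Chen and Qi (2022) obtain optimal sup-norm rates for spline and wavelet estimators under conditions that include a bounded transition density. Like Imaizumi, we put no such condition on the transitions. Maran and Szepesvári (2026) study uniform error in regression and control it by going beyond least squares. Here the algorithm is fixed and only the basis changes.

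The closest lower bounds are those of Mou et al. (2020) and Amortila et al. (2023). They identify optimal approximation factors by constructing features together with a hard model. In our problem the researcher chooses the features first, and the bound must hold against every choice.

The factor $H^m$ is a property of the temporal difference equation. Minimizing $\|\mathcal Tf-f\|_\infty$ over a spline space, as in Arcidiacono et al. (2013), gives error $O(Hk^{-m/p})$. That criterion, however, involves all states.

## 3 Proposed basis

### 3.1 Method outline

We start from aggregation and add a small correction inside each cell. Fix an integer $\ell$ with $m\le\ell\le k^{1/p}$.

**(i) Cells and groups.** Let $J=\lfloor k^{1/p}/\ell\rfloor$. Cut $[0,1)^p$ into $J^p$ equal cubes, called groups. Cut each group into $\ell^p$ equal cells. Let $z_j$ be the centre of cell $j$. There is one coefficient $w_j$ per cell, so there are at most $k$ coefficients.

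**(ii) Correction.** In each group, let $Qw$ be the least squares polynomial of total degree at most $m-1$ fitted to the points $(z_j,w_j)$. Define

$$
f_w(s)=w_j+Qw(s)-Qw(z_j)\qquad\text{for $s$ in cell $j$}.\tag{5}
$$

This is linear in $w$, so it defines basis functions $\phi_j$. Their span is denoted by $X_{k,\ell}$.

### 3.2 Discussion

The correction resembles slope reconstruction in finite volume schemes. It reproduces polynomials, which gives approximation error $O(\ell^{m-1}k^{-m/p})$. It is estimated over a whole group but applied across a single cell, so it expands the sup-norm by only $1+O(1/\ell)$.

Discounting absorbs this expansion when $\ell$ is a large multiple of $H$. The contraction argument of Gordon and of Tsitsiklis and Van Roy then applies, at the cost of one more factor $H$.

## 4 Theory

Let $m\ge1$ be an integer. Let $\mathcal C^m$ consist of the restrictions to $\mathcal S$ of functions on $[0,1]^p$ whose partial derivatives of orders $0,\dots,m$ are continuous and bounded by one.

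**Assumption 1.** For some $D\ge1$:

1. $D^{-1}\le|\mathcal S|\,\mu(s)\le D$ for every $s$.
2. $L\ge9$ and $|\mathcal S|\ge4Dk$.

Constants $c,C>0$ depend only on $m,p,D$ and may change from line to line.

A space $X$ is *admissible* if it contains the constants and has dimension at most $k$. It may depend on $\beta$, $\mu$ and $m$. Its elements need not be smooth or local. We use three measures of its quality.

- $\mathcal E(X)$ is the supremum of $\|f-V^*\|_\infty$ over models with $V^*\in\mathcal C^m$ whose population equation has a unique root $f$.
- $\mathcal E_0(X)\le\mathcal E(X)$ is the same supremum over stationary exogenous models.
- $A_q(X)=\sup_{V\in\mathcal C^m}\|V-\Pi V\|_q$ is the error of direct projection.

### 4.1 Property of the proposed basis

**Theorem 1.** *Suppose Assumption 1 holds and $CH\le\ell\le k^{1/p}$. With probability at least $1-2ke^{-cn/k}$, the following holds simultaneously for all models, and hence all $\theta$, with $V^*\in\mathcal C^m$. Iteration (2) with basis (5) converges from every initial point to the unique root $\hat V$ of (3), and*

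$$
\|\hat V-V^*\|_\infty\le CH\ell^{m-1}k^{-m/p}.
$$

*The population equation also has a unique root, which obeys the same bound. For aggregation on $\lfloor k^{1/p}\rfloor^p$ equal cells, these statements hold for every $k$ with the bound $CHk^{-1/p}$.*

Take $\ell\asymp H$, and let $k$ be a small multiple of $n/\log n$. The error is then $O_P(H^m(\log n/n)^{m/p})$ for every $m$ and $p$. The bound (1) tends to zero only if $m>p/2$.

### 4.2 Lower bound for every admissible basis

A least squares projection that preserves constants and does not expand the sup-norm is an aggregation (Douglas, 1965; Andô, 1966). We need a quantitative form of this fact. The next lemma says that if the expansion is at most $1+\delta$, then some waves spanning up to about $1/\delta$ cells are approximated no better than by aggregation. It is stated for approximate projections, which Section 4.3 requires.

**Lemma 1.** *There is an absolute constant $c_0\in(0,1/2]$ with the following property. Suppose Assumption 1 holds. Let $K$ be a real self-adjoint operator on $L^2(\mu)$ with $0\preceq K\preceq I$ and $\operatorname{tr}K\le k$. Let $q$ be a positive integer. If $q>1$, suppose that for some $0<\delta\le c_0/q$ and all real $f$ with $|f|\le1$,*

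$$
\|K1-1\|_2\le\delta,\qquad
\|(|Kf|-1-\delta)_+\|_2\le\delta^2,\qquad
\|Kf-K^2f\|_2\le\delta.\tag{6}
$$

*Then there is a frequency $\xi$ with $|\xi|_\infty\le2\pi(4Dk)^{1/p}/q$ such that $U=\cos(\xi\cdot s)$ or $U=\sin(\xi\cdot s)$ satisfies $\|U-KU\|_2\ge c_0/q$.*

The proof uses the Schwarz inequality of Kadison (1952) and the device of multiplying and then projecting (Choi and Effros, 1977). Kitaev (2024) proves a related, dimension-free stability theorem for almost idempotent completely positive maps. Our argument is elementary and does not use that theorem.

**Theorem 2.** *Suppose Assumption 1 holds, and put $x=Hk^{-1/p}$. For every $\beta\in(0,1)$ and every $k$,*

$$
c\min\{x,x^m\}\ \le\ \inf_{X\text{ admissible}}\mathcal E(X)\ \le\ C\min\{x,x^m\}.
$$

For $k\le H^p$ the order is $Hk^{-1/p}$, which aggregation already attains. Higher derivatives begin to help only when the basis has about $H$ degrees of freedom per state variable.

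### 4.3 Asymptotic lower bound under stationary sampling

Theorem 2 allows transitions for which $\mu$ is not stationary. The next result shows that stationarity does not remove the loss.

**Theorem 3.** *Fix $\beta\in(0,1)$. Let $k\to\infty$ with $|\mathcal S|/k\to\infty$, under Assumption 1 with fixed $D$. Let $X_k$ be any admissible spaces.*

*(a) We have $\liminf k^{m/p}\mathcal E_0(X_k)\ge cH^m$.*

*(b) If $\limsup k^{m/p}A_2(X_k)<cH^{m-1}$, then $k^{m/p}\mathcal E_0(X_k)\to\infty$.*

*(c) Let $\zeta=\max_s|\phi(s)|_2$ for an orthonormal basis of $X_k$, and suppose $\zeta^4/n\to0$. Then there are stationary exogenous models with $V^*\in\mathcal C^m$ in which, with probability tending to one, iteration (2) converges and $\|\hat V-V^*\|_\infty\ge cH^mk^{-m/p}$.*

Part (a) matches Theorem 1. Part (b) says that a basis can approximate too well. To keep the rate $k^{-m/p}$ inside the SLSTD, it must be worse than splines as an approximator by a factor of order $H^{m-1}$. In part (c), if $\zeta^2\asymp k$ and $T$ is fixed, the condition is Imaizumi's $k^2/N\to0$.

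**Corollary.** *Let $m\ge2$, in the setting of Theorem 3. No single sequence of admissible spaces has $\mathcal E_0(X_k)=O(k^{-m/p})$ for every $\beta\in(0,1)$, even with constants that depend on $\beta$. For any $\omega_k\to\infty$, a single sequence has $\mathcal E(X_k)=O(\omega_kk^{-m/p})$ for every $\beta\in(0,1)$.*

Indeed, the first bound at one value of $\beta$ gives $A_2(X_k)=O(k^{-m/p})$. Part (b) then contradicts it for $\beta$ near one. For the second claim, apply Theorem 1 with $\ell\to\infty$ slowly.

## 5 Conclusion

Under Assumption 1 and for $k\ge H^p$, the value function bound for the SLSTD can be improved to $H^mk^{-m/p}$, and no admissible basis improves it further. The method therefore retains a curse of dimensionality in the horizon, however smooth the value function is.

The lower bounds are worst-case over transitions, and the stationary one is asymptotic in $k$ for fixed $\beta$. They concern the value function and do not give a lower bound for the estimator of $\theta$. They also leave room for bases built from the transition law.

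## Appendix A. Proof of Theorem 1

**The basis.** The cells have side $h=1/(J\ell)$, and $k^{-1/p}\le h\le2k^{-1/p}$.

Rescale a group to the unit cube. Consider the Gram matrix of the monomials under the uniform distribution on the $\ell^p$ centres. It is nonsingular for $\ell\ge m$, and it has a nonsingular limit as $\ell\to\infty$. Its inverse is therefore bounded. In these coordinates, $|\nabla Qw|\le C\ell^{-p}\sum_j|w_j|$, with the sum over the group, and a cell has diameter at most $C/\ell$. Writing $1_j$ for the indicator of cell $j$, we obtain

$$
\phi_j=1_j+\Delta_j,\qquad|\Delta_j|\le C\ell^{-p-1},\tag{7}
$$

where $\Delta_j$ vanishes outside the group of cell $j$.

Put $w_j^\circ=V^*(z_j)$, using the smooth extension of $V^*$. On a group, subtract from $V^*$ its Taylor polynomial of degree $m-1$, which (5) reproduces. The remainder is at most $C(\ell h)^m$, and its gradient is at most $C(\ell h)^{m-1}$. Hence

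$$
\|f_{w^\circ}-V^*\|_\infty\le Ch(\ell h)^{m-1}+C\ell^{-1}(\ell h)^m\le C\ell^{m-1}k^{-m/p}.\tag{8}
$$

**The sample.** Since $h\ge1/L$, the $\mu$-masses of the cells are within a factor $2^pD^2$ of each other. Apply the Chernoff bound to the fraction of time each agent spends in a cell. With the stated probability, every empirical cell mass is between $1/2$ and $3/2$ times its mean. Thus, for both $\nu=\mu$ and $\nu=\mu_N$, the cell masses $\nu_i$ are within a factor $C$ of each other.

**Contraction.** The roots of (3) are the fixed points of

$$
\Psi_i(w)=w_i+\frac{\nu[\phi_i(\mathcal Tf_w-f_w)]}{\nu_i}
=\frac{\nu[1_i\mathcal Tf_w]}{\nu_i}+\frac{\nu[1_i(w_i-f_w)]}{\nu_i}+\frac{\nu[\Delta_i(\mathcal Tf_w-f_w)]}{\nu_i}.
$$

By (7), $\sum_j|\Delta_j|\le C/\ell$ and $\nu[|\Delta_i|]/\nu_i\le C/\ell$. So the three terms have sup-norm Lipschitz constants at most $\beta(1+C/\ell)$, $C/\ell$ and $C/\ell$. For $\ell\ge CH$, the map $\Psi$ is a contraction with modulus $(1+\beta)/2$. Its fixed point $\hat w$ satisfies

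$$
|\hat w-w^\circ|_\infty\le2H|\Psi(w^\circ)-w^\circ|_\infty\le CH\|f_{w^\circ}-V^*\|_\infty .
$$

Together with (8), this proves the error bound. For aggregation, the same argument applies with $\Delta_j=0$ and approximation error $Ck^{-1/p}$.

**The iteration.** Fix the sample, and let $w^{(j)}$ be the iterate after $j$ passes. Each update direction is Lipschitz in $w$, so

$$
w^{(j+1)}=w^{(j)}+\frac{c_1}{j}\,\mu_N[\phi(\mathcal Tf_{w^{(j)}}-f_{w^{(j)}})]+O\big(j^{-2}(1+|w^{(j)}-\hat w|)\big).\tag{9}
$$

Apart from the remainder, coordinate $i$ moves a fraction $c_1\nu_i/j$ of the way to $\Psi_i(w^{(j)})$. Thus $d_j=|w^{(j)}-\hat w|_\infty$ satisfies $d_{j+1}\le(1-\gamma/j)d_j+O(j^{-2})$ for some $\gamma>0$ and all large $j$. Hence $d_j\to0$. The movement within a pass also tends to zero. ∎

## Appendix B. Proof of Lemma 1

Constants in this proof are absolute. Extend $K$ linearly to complex functions, and put $d(f)=\|f-Kf\|_2$.

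**Step 1: a badly approximated wave.** Let $M=\lceil(4Dk)^{1/p}\rceil\le L$. The functions $e_\xi(s)=e^{i\xi\cdot s}$ with $\xi\in2\pi\{0,\dots,M-1\}^p$ are orthonormal under the uniform distribution on $\mathcal S$.

By Bessel's inequality and Assumption 1, $\sum_\xi|\langle e_\xi,\psi\rangle|^2\le D$ whenever $\|\psi\|_2=1$. Applying this to the eigenfunctions of $K$ gives $\sum_\xi\langle Ke_\xi,e_\xi\rangle\le Dk$. So some $\xi_0$ has $\langle Ke_{\xi_0},e_{\xi_0}\rangle\le1/4$, and $d(e_{\xi_0})\ge3/4$.

This proves the case $q=1$. From now on assume (6), and note that $\delta<1$.

**Step 2: products.** For real $f$ write $y(f)=(|Kf|-1-\delta)_+$. Let $g$ be real with $|g|\le1$, and put $\Gamma=K(g^2)-(Kg)^2$. For $t\in[-1,1]$, the function $f_t=1-(g-t)^2/2$ is bounded by one in absolute value, and

$$
\Gamma=2(1-Kf_t)+(2-t^2)(K1-1)-(Kg-t)^2.
$$

Let $t$ range over a $\delta$-net of $[-1,1]$ with at most $3/\delta$ points. At each state choose the point nearest to $Kg$. This gives

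$$
\Gamma\ge-2\delta-2\sum_ty(f_t)-2|K1-1|-(2\delta+y(g))^2.
$$

By (6), the negative part of $\Gamma$ has mean at most $19\delta$. Self-adjointness gives

$$
\mu[\Gamma]=\langle g^2,K1\rangle-\|Kg\|_2^2\le\delta+2d(g).
$$

Hence $\|\Gamma\|_1\le39\delta+2d(g)$, and so $\|K(g^2)-g^2\|_1\le39\delta+4d(g)$.

Now use $fg=((f+g)/2)^2-((f-g)/2)^2$ on real and imaginary parts. For complex $f,g$ of modulus at most one, we get

$$
\|K(fg)-fg\|_1\le C\{\delta+d(f)+d(g)\}.\tag{10}
$$

**Step 3: projecting and truncating.** For complex $z$ with $|z|\le1$, put $Rz=Kz/\max\{1,|Kz|\}$. Taking $\lceil4/\delta\rceil$ equally spaced angles $\alpha$, we have

$$
|Kz|\le(1+\delta)\max_\alpha|K\operatorname{Re}(e^{i\alpha}z)|
\le(1+\delta)\Big(1+\delta+\sum_\alpha y(\operatorname{Re}(e^{i\alpha}z))\Big).
$$

Thus $\|Rz-Kz\|_2\le C\delta$. The last condition in (6) gives $d(Kz)\le2\delta$. Since $\|I-K\|_{2\to2}\le1$,

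$$
d(Rz)\le C\delta.\tag{11}
$$

**Step 4: powers.** Let $g=e_{\xi_0/q}$, $f_0=1$ and $f_{j+1}=R(f_jg)$. By (6) and (11), $d(f_j)\le C\delta$ for every $j$, with no accumulation in $j$. By (10) and Step 3,

$$\|f_{j+1}-f_jg\|_1\le C(\delta+d(g)).$$

Since $|g|=1$, summing gives $\|f_q-g^q\|_1\le Cq(\delta+d(g))$. Also $|f_q-g^q|\le2$. Therefore, for an absolute $C_1\ge1$,

$$
\tfrac14\le d(g^q)^2\le2d(f_q)^2+4\|f_q-g^q\|_1\le C_1q(\delta+d(g)).
$$

With $c_0=1/(16C_1)$ and $\delta\le c_0/q$, this gives $d(g)\ge3c_0/q$. The real or the imaginary part of $g$ is the required $U$. ∎

## Appendix C. Proof of Theorem 2

For the upper bound, use $X_{k,\ell}$ with $\ell=\lceil CH\rceil$ when $\ell\le k^{1/p}$. Otherwise $x\ge c$, and aggregation suffices.

For the lower bound, suppose $\mathcal E(X)<\infty$, and write $A=A_\infty(X)$.

**Step 1: models with two successor states.** Fix states $s,s'$, a function $0\le f\le1$ and $t\in[0,1]$. From any state $z$, let $P$ move to $s'$ with probability $tf(z)$ and to $s$ otherwise. Equation (4) becomes

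$$
e=r+\beta e(s)+\beta t\{e(s')-e(s)\}\Pi f.
$$

It implies

$$
\big[1-\beta t\{\Pi f(s')-\Pi f(s)\}\big]\{e(s')-e(s)\}=r(s')-r(s),
$$

and it has a unique solution when the square bracket is nonzero.

At $t=0$ we get $e(s)=Hr(s)$. Hence

$$
\mathcal E(X)\ge HA.\tag{12}
$$

Suppose $\Pi f(s')-\Pi f(s)\ge1/\beta$. Since $\mathcal S$ is finite, a small positive multiple $V$ of $f$ lies in $\mathcal C^m$, and it has $r(s')-r(s)>0$. As $t$ increases to the zero of the square bracket, the error is unbounded. This contradicts $\mathcal E(X)<\infty$. So

$$
\Pi f(s')-\Pi f(s)<1/\beta\qquad\text{for all $s,s'$ and all }0\le f\le1.\tag{13}
$$

**Step 2: the projection is almost positive.** Cut the cube into three equal slabs along the first coordinate. Let $0\le f\le1$ be supported in one slab, and fix a state $s$. Some slab meets neither $s$ nor the support of $f$.

Choose a smooth $0\le\psi\le1$ supported in that slab. Choose a smooth $\omega\ge0$ with $\mu[\omega]=1$, supported where $\psi=1$. By Assumption 1, both can have derivatives up to order $m$ bounded by $C$.

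Applying (13) to $f+\psi$ gives

$$
\Pi f(s)\ge\Pi f(s')-(1/\beta-1)-CA\qquad\text{whenever }\psi(s')=1.
$$

Average over $s'$ with density $\omega$, and use $\langle\Pi f,\omega\rangle=\langle f,\Pi\omega-\omega\rangle\ge-CA$. This yields $\Pi f\ge-(1/\beta-1)-CA$.

Any $0\le f\le1$ is a sum of three such pieces. Since $\Pi1=1$, it follows that

$$
\|\Pi\|_{\infty\to\infty}\le1+6(1/\beta-1)+CA.\tag{14}
$$

**Step 3: conclusion.** Put $y=\min\{H,k^{1/p}\}$. We claim that $A\ge cy^{m-1}k^{-m/p}$. This is immediate if $A\ge1/y$, so suppose $A<1/y$.

If $y\ge2$, then (14) gives (6) for $K=\Pi$ with $\delta=C/y$, and we take $q=\max\{1,\lfloor c_0/\delta\rfloor\}$. If $y<2$, we take $q=1$. In both cases $cy\le q\le y$.

The wave $U$ of Lemma 1 has derivatives up to order $m$ bounded by $(Ck^{1/p}/q)^m$. Hence $A\ge cq^{m-1}k^{-m/p}$, as claimed. By (12),

$$\mathcal E(X)\ge cHy^{m-1}k^{-m/p}=c\min\{x,x^m\}.\qquad∎$$

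## Appendix D. Proof of Theorem 3

A stationary chain cannot send most of its mass to two states. We replace the feedback loop of Appendix C by a sequence of stages, each occupying much less mass than the one before.

Take any subsequence along which $k^{m/p}\mathcal E_0(X_k)$ is bounded. For (a) and (b), it suffices to prove that along it

$$
\liminf k^{m/p}A_2(X_k)\ge cH^{m-1},\qquad\liminf k^{m/p}\mathcal E_0(X_k)\ge cH^m.\tag{15}
$$

The terms $O(\cdot)$ and $o(\cdot)$ may depend on $\beta$ and on the subsequence. The constants $c,C$ do not.

In Steps 1–6 we rescale (4), writing $r=k^{m/p}(\Pi V-V)$ and $\mathcal R=k^{m/p}\mathcal E_0(X_k)$. Note that $\mu[r]=0$.

### Step 1: constructing stationary transitions

Let $V\in\mathcal C^m$ and let $g$ be any real function. Put $\bar g=\mu[g]$ and $e=r+\beta\Pi g$. Suppose

$$
\mu[(\sigma g-t)_+]\le\mu[(\sigma e-|\bar g|-t)_+]\qquad\text{for }\sigma=\pm1,\ t\ge0.\tag{16}
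$$

We claim that

$$
\mathcal R\ge\|e\|_\infty-|\bar g|.\tag{17}
$$

We use the martingale coupling theorem (Strassen, 1965). It says that if finitely valued random variables $G,Y$ have equal means and $E(G-t)_+\le E(Y-t)_+$ for all real $t$, then they can be coupled with $E[Y\mid G]=G$.

The function $\tilde e=e+(1-\beta)\bar g$ has the same mean as $g$. Condition (16) gives the required inequality for $g$ and $\tilde e$. For $t\ge0$ use $\sigma=1$. For $t<0$ use $\sigma=-1$ and the equality of means.

From state $s$, draw $Y$ given $G=g(s)$. Then draw the next state from $\mu$ conditioned on $\tilde e=Y$. This defines $P$ with $\mu P=\mu$ and $P\tilde e=g$. The function $\tilde e-\bar g=e-\beta\bar g$ solves (4), which proves (17).

We will also use the bound

$$
\mu[(\sigma e-|\bar g|-t)_+]\ge\tfrac12\|r\|_1-2\|g\|_2-t,\qquad t\ge0.\tag{18}
$$

It follows from $\mu[(\sigma r)_+]=\|r\|_1/2$ and $\|\Pi g\|_1,|\bar g|\le\|g\|_2$.

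### Step 2: the projections are bounded

Given any $2k$ functions, there is $V\in\mathcal C^m$ orthogonal to all of them with

$$
ck^{-m/p}\le\|V\|_1\le\|V\|_\infty\le Ck^{-m/p}.\tag{19}
$$

To see this, cut the cube into $\lceil(4k)^{1/p}\rceil^p$ equal cubes, and place in each a smooth bump of height $ck^{-m/p}$. The coefficient vectors with entries in $[-1,1]$ that satisfy the $2k$ orthogonality conditions form a nonempty polytope. At an extreme point, all but at most $2k$ entries equal $\pm1$. Since $|\mathcal S|/k\to\infty$, this gives (19).

Take such a $V$ orthogonal to $X_k$. Let $g=\|r\|_1f/8$ with $|f|\le1$. Then (18) implies (16), and (17) bounds $\|\Pi f\|_\infty$. So there is a fixed $\Lambda$ with

$$
\|\Pi\|_{1\to1}=\|\Pi\|_{\infty\to\infty}\le\Lambda .
$$

Every $V\in\mathcal C^m$ is within $\mathcal E_0(X_k)$ of $X_k$ in sup-norm. Consequently

$$
A_2(X_k)\le A_\infty(X_k)\le(1+\Lambda)\mathcal E_0(X_k)=O(k^{-m/p}).\tag{20}
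$$

In particular, $r$ is uniformly bounded for $V\in\mathcal C^m$.

### Step 3: amplification in stages

Call a sequence of families $(f_b)_{b=1}^B$ *spread* if $B\to\infty$, $B\le k$ and

$$
|f_b|\le1,\qquad\max_b\|f_b\|_1=O(1/B),\qquad\Big\|\sum_b|f_b|\Big\|_\infty=O(1).
$$

**Lemma 2.** *Let $(f_b)$ be spread and $V\in\mathcal C^m$. Fix $\lambda,\tau>0$ and $\rho\ge0$. Suppose $\Pi f_b\ge\lambda$ on a set $F_b$ with $\mu(F_b)\ge\tau/B$. Suppose also that one of the following holds.*

*(i) For all $b$, $f_b\ge0$, and $r\ge\rho$ on $F_b$.*

*(ii) $\rho=0$, and $r$ has mean zero on every $F_b$.*

*Fix numbers $0<a_0<\dots<a_M$ with $3a_0\le\|r\|_1$ and $a_{j+1}<\beta\lambda a_j+\rho$. Then $\liminf\mathcal R\ge a_M$.*

*Proof.* Use only the sign $+$ in case (i), and both signs in case (ii). Let $Z\ge2$ be a fixed integer, chosen below. For each stage $j=0,\dots,M-1$ and each sign in use, we select $Z^{M-j}$ indices, all distinct. Write $j(b)$ and $\sigma_b$ for the stage and sign of a selected index.

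Put $y_b=|f_b|+|\Pi f_b|$. The absolute row sums of $\Pi$ are at most $\Lambda$, so $\sum_by_b=O(1)$. Thus $\sum_{b,b'}\langle y_b,y_{b'}\rangle=O(1)$. The number of selected indices is fixed, so a random selection shows that we can arrange

$$
\langle y_b,y_{b'}\rangle=O(B^{-2})\quad\text{for all selected }b\ne b'.\tag{21}
$$

At each state $s$, pick a selected $b$ that maximizes $|f_b(s)|$, and set $g(s)=\sigma_ba_{j(b)}f_b(s)$. Then $\|g\|_2\to0$. Each discarded term satisfies $f_{b'}^2\le|f_{b'}||f_b|$, so (21) gives

$$
\Big\|g-\sum_{b\text{ selected}}\sigma_ba_{j(b)}f_b\Big\|_2=O(1/B).\tag{22}
$$

Remove from each selected $F_b$ its intersections with the others, and call the result $F_b'$. Since $1_{F_b}\le y_b/\lambda$, the removed mass is $O(B^{-2})$.

Consider the mean of $\sigma_be-|\bar g|$ on $F_b'$, where $e=r+\beta\Pi g$. The other selected indices contribute $O(1/B)$, by (21). The difference in (22) contributes $O(B^{-1/2})$, by the Cauchy–Schwarz inequality. So this mean is at least $\beta\lambda a_{j(b)}+\rho-o(1)$. For large $k$ it is at least $a_{j(b)+1}+\gamma$, where $\gamma>0$ does not depend on $Z$.

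We now check (16). In case (i), its left side vanishes for $\sigma=-1$. For a sign in use, there are three ranges of $t$.

- If $t\ge a_{M-1}$, the left side is zero.
- If $t<a_0$, the left side is $o(1)$. By (18), the right side is at least $a_0/2-o(1)$.
- If $a_{j-1}\le t<a_j$ with $1\le j\le M-1$, only stages $j$ and later contribute to the left side. It is therefore at most $4Z^{M-j}a_M\max_b\|f_b\|_1$. By Jensen's inequality on the sets $F_b'$ of stage $j-1$, the right side is at least $Z^{M-j+1}\gamma\tau/(2B)$. A large fixed $Z$ makes the right side larger.

So (17) applies. The last stage gives $\|e\|_\infty-|\bar g|\ge a_M$. ∎

### Step 4: spread families are hardly expanded

For every spread family and every $\lambda>1/\beta$,

$$
\sum_b\|(|\Pi f_b|-\lambda)_+\|_1\to0.\tag{23}
$$

Suppose not, and pass to a subsequence on which the sum is bounded below. Each summand is $O(1/B)$, and $|\Pi f_b|\le\Lambda$. So, for a fixed positive fraction of the indices, the set $\{|\Pi f_b|\ge\lambda\}$ has mass at least a constant times $1/B$. Keep these indices. After changing the sign of $f_b$ where necessary, $F_b=\{\Pi f_b\ge\lambda\}$ has at least half that mass.

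Choose $V$ as in (19), orthogonal to $X_k$ and to all the $1_{F_b}$. Case (ii) of Lemma 2 applies. Since $\beta\lambda>1$, the number $a_M$ can be arbitrarily large. This contradicts the boundedness of $\mathcal R$.

### Step 5: applying Lemma 1

Cut the cube into $B=\lfloor k^{1/(2p)}\rfloor^p$ equal blocks, with indicators $1_b$. Each block has mass of order $1/B$. Define

$$
Kf=\sum_b1_b\,\Pi(1_bf).
$$

Then $K$ is self-adjoint, $0\preceq K\preceq I$, and $\operatorname{tr}K=\operatorname{tr}\Pi\le k$.

*Comparison with $\Pi$.* Let $v=k^{-3/(4p)}$. Choose smooth $0\le\chi_b\le1$ supported in block $b$ and equal to one at distance at least $v$ from its boundary. We can take its derivatives of order $i\le m$ bounded by $Cv^{-i}$. The set where $\sum_b\chi_b\ne1$ has mass $o(1)$.

Let $D_\sigma$ be multiplication by $\sum_b\sigma_b1_b$, with independent uniform signs $\sigma_b$. Then $I-K=E_\sigma[D_\sigma(I-\Pi)D_\sigma]$.

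Let $U$ be a sine or cosine with frequency $|\xi|_\infty=O(k^{1/p})$. The function $D_\sigma U$ is within $o(1)$ in $L^2$ of $\sum_b\sigma_b\chi_bU$. The derivatives of the latter up to order $m$ are at most $(|\xi|_\infty+C/v)^m$. Using (20), we get

$$
\|U-KU\|_2\le A_2(X_k)\,|\xi|_\infty^m+o(1).\tag{24}
$$

*Verification of (6).* Suppose $\beta>1/2$. Put $\lambda=1+2/H$, so that $1/\beta<\lambda<2$, and put $\delta=5/H$.

The first condition follows from (24) with $\xi=0$, which gives $\|K1-1\|_2\to0$.

Take any sequence of real functions with $|f|\le1$. The family $(1_bf)$ is spread, so (23) gives $\|(|Kf|-\lambda)_+\|_1\to0$. Since $|Kf|\le\Lambda$, the same holds in $L^2$. This gives the second condition.

For the third, put $g_b=(1-1_b)\Pi(1_bf)$. Because $\Pi^2=\Pi$,

$$
Kf-K^2f=\sum_b1_b\,\Pi g_b.
$$

Let $\tilde g_b$ be $g_b$ truncated to $[-2,2]$, and put $z=\sum_b1_b\Pi\tilde g_b$. By (23), $\sum_b\|g_b-\tilde g_b\|_1\to0$. Hence $\|Kf-K^2f-z\|_1\to0$.

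The function $\tilde g_b$ vanishes on block $b$. Moreover $\sum_b|\tilde g_b|\le\Lambda$ and $\|\tilde g_b\|_1\le\Lambda\mu[1_b]$. So both families $(1_b\pm\tilde g_b/2)$ are spread. Applying (23) to them gives

$$\|(|K1\pm z/2|-\lambda)_+\|_1\to0.$$

Since $K1\to1$ in $L^2$, we obtain $\|(|z|-2(\lambda-1))_+\|_1\to0$. All these functions are uniformly bounded. Therefore $\|Kf-K^2f\|_2\le4/H+o(1)$.

The sequence $f$ was arbitrary, so (6) holds for all large $k$.

*The approximation bound.* Take $q=\max\{1,\lfloor c_0H/5\rfloor\}\ge cH$. If $\beta\le1/2$, then $q=1$ and (6) is not needed. Lemma 1 and (24) give

$$
\frac{c_0}{q}\le A_2(X_k)\Big(\frac{Ck^{1/p}}{q}\Big)^m+o(1).
$$

This is the first inequality in (15).

### Step 6: the last factor $H$

By Step 5, for large $k$ there is $V\in\mathcal C^m$ with $\|r\|_2\ge2\rho$, where $\rho=cH^{m-1}$. Recall that $r$ is uniformly bounded. After changing the sign of $V$ if necessary, the mass of $\{r\ge\rho\}$ is therefore bounded away from zero.

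Hence, for a fixed positive fraction of the blocks, the set $F_b=\{r\ge\rho\}\cap\{\chi_b=1\}$ has mass at least a constant times $1/B$. On these blocks take $f_b=\chi_b$. This family is spread, and (20) gives

$$
\|\Pi\chi_b-\chi_b\|_\infty=O(k^{-m/p}v^{-m})\to0.
$$

Case (i) of Lemma 2 applies with any $\lambda<1$. Starting from a small $a_0$, we can bring $a_M$ arbitrarily close to $\rho/(1-\beta\lambda)$. Letting $\lambda\uparrow1$ gives $\liminf\mathcal R\ge H\rho$. This completes (15) and proves (a) and (b).

### Step 7: finite samples

Choose stationary exogenous models whose population error $e$, now in the original units, satisfies $\|e\|_\infty\ge\mathcal E_0(X_k)/2$. Let $f=V^*+e$. For an orthonormal basis $\phi$, put

$$
G_\nu=\nu[\phi(\phi-\beta P\phi)^\top],\qquad b_N=\mu_N[\phi(e-\beta Pe)].
$$

Stationarity gives $w^\top G_\mu w\ge(1-\beta)|w|_2^2$. The population equation gives $Eb_N=0$. By independence across agents, with $\|\cdot\|_F$ the Frobenius norm,

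$$
E\|G_{\mu_N}-G_\mu\|_F^2\le\frac{4\zeta^4}{n},\qquad E|b_N|_2^2\le\frac{4\zeta^2\|e\|_\infty^2}{n}.
$$

With probability tending to one, the symmetric part of $G_{\mu_N}$ is therefore at least $(1-\beta)I/2$. Positive definiteness is preserved by a change of basis. The argument following (9), now in the Euclidean norm, shows that the iteration converges to the sample root

$$\hat V=f-\phi^\top G_{\mu_N}^{-1}b_N.$$

Hence $\|\hat V-f\|_\infty=O_P(\zeta^2/\sqrt n)\,\|e\|_\infty=o_P(\|e\|_\infty)$. Part (c) now follows from (a). ∎
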